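# The price of continuity: Limits of stable and robust solutions to ill-posed linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization is meant to make the solution of an ill-posed problem depend continuously on the data. We show that outliers put a price on this continuity. We consider sources in the unit ball and model matrices whose normalized singular values are at most $s_1\ge s_2\ge\cdots$. Of the $m$ measurements, $k=\epsilon m$ may be arbitrary outliers, and the others have mean absolute noise $\sigma\le s_1$. Accuracy is the worst-case value of a fixed quantile of the errors of the fitted values. For small $\epsilon$ and suitable tuning, the regularized $\tau$ estimator has error $O(\sigma)$. In contrast, every estimator that is continuous in the matrix and the measurements has error at least $\sqrt\epsilon\,s_j$, with $j$ of order $1/\epsilon$, even without noise. An estimator defined by two convex programs attains $\sigma+\sqrt\epsilon\,s_j$, up to constant factors in the bound and in $j$. For $s_j=j^{-a}$ and at least $1/\epsilon$ unknowns, the best continuous error is thus of order $\sigma+\epsilon^{a+1/2}$. With $n$ unknowns and $(n+1)k\le m$, the number of measurements that a continuous estimator must misfit in the worst case is exactly $(n+1)k$. We also prove lower bounds for the best of several continuous estimators, for one fixed matrix of exponential size, and for the sensitivity curve.

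## I. Introduction

We want to explain measurements $y\in\mathbb R^m$ by a source $x_0\in\mathbb R^n$ through the model
$$y=Ax_0+e,$$
where the model matrix $A$ has rows $a_1,\dots,a_m$. An estimator has two tasks. It should be stable in the sense of Hadamard, that is, continuous in the data. Since $A$ is often estimated, the data comprise both $A$ and $y$. It should also be robust, so that a few gross errors do not spoil the fit to the other measurements.

Martinez-Camara, Muma, Béjar, Zoubir and Vetterli [1] address both tasks by adding a penalty to the $\tau$ scale of Yohai and Zamar [2]. They approximate the minimizer by restarting a local method, and they assess it through its influence function and sensitivity curve. Consistency and breakdown results in fixed dimension followed in [3]. The objective is not convex, so its minimizer can jump. Could a different loss, penalty or algorithm keep the robust fit and remove the jumps?

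Instability of robust regression has a long history. Hettmansperger and Sheather [4] observed it for least median of squares. Davies [5] constructed a high-breakdown functional that is Lipschitz continuous at models with normal errors. The closest work to ours is that of Ellis [6]–[8]. He proved by topological arguments that methods which reproduce perfectly fitting planes must have singularities, and he measured their singular sets. Tikhonov regularization escapes this obstruction by accepting a bias, which leaves the question of how large the error of a continuous method must be. Other known limits concern restricted classes, such as the Lasso [9], convex losses [10], or efficient algorithms for subspace recovery [11]. Stability has also been studied as a constraint in nonlinear approximation [12] and, by topological methods, in learning [13]. On the positive side, Hohage and Werner [14] obtained rates for $L^1$ data fitting under impulsive noise when the operator maps into a Sobolev space.

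We give lower bounds that hold for all continuous estimators, in terms of the fraction of outliers and the singular values. We know of no earlier bounds of this kind. They show that, at low noise and with enough unknowns, the fit of the regularized $\tau$ estimator cannot be achieved continuously. We also construct a convex estimator whose worst-case error is optimal among continuous estimators, up to a constant, for polynomially decaying singular values.

Section II defines the setting and the estimators. Section III states the main results and explains the ideas behind them. Section IV concludes, and Appendices A–E contain the proofs.

## II. Setting and proposed estimator

### A. On outliers and accuracy

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Fix $s_1\ge\dots\ge s_n\ge0$, and put $s_j=0$ for $j>n$. The class $\mathcal P(\epsilon,\sigma,s)$ consists of the problems $(A,y,x_0)$ such that

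1. the $j$-th singular value of $A/\sqrt m$ is at most $s_j$, for every $j$;
2. $\|x_0\|\le1$;
3. there is a set $O$ of at most $\epsilon m$ indices such that $e=y-Ax_0$ satisfies $m^{-1}\sum_{i\notin O}|e_i|\le\sigma$.

The third condition is the impulsive noise model of [14].

In this class, some components of $x_0$ may be visible only through corrupted measurements. We therefore cannot ask for all of $x_0$, or even for all of $Ax_0$. We can ask that most fitted values be accurate. For $0<\alpha<1$ and $v\in\mathbb R^m$, let
$$D_\alpha(v)=\min\big\{t\ge0:\ \#\{i:|v_i|>t\}\le\alpha m\big\}.$$
For example, $D_{1/2}(v)$ is a median of the $|v_i|$. The *error* of an estimator $\hat x=\hat x(A,y)$ on a problem is $D_\alpha(A\hat x-Ax_0)$, and its *risk* is
$$R_\alpha(\hat x)=\sup_{\mathcal P(\epsilon,\sigma,s)}D_\alpha(A\hat x-Ax_0).$$
An estimator may know $\alpha,\epsilon,\sigma$ and $s$. We call it *continuous* if it is a continuous function of $(A,y)$. We assume no modulus of continuity and no equivariance.

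### B. The regularized $\tau$ estimator

Let $\rho_1$ be even, Lipschitz and nondecreasing on $[0,\infty)$, with $\rho_1(0)=0$ and $\rho_1(u)=1$ for $|u|\ge c_1$. Let $c_0\rho_1\le\rho_2\le1$ for some $c_0>0$. The bisquare family and the optimal family used in [1] satisfy these conditions. For $0<b<1$, the M scale and the $\tau$ scale are
$$\hat\sigma_M(r)=\inf\Big\{u>0:\frac1m\sum_i\rho_1(r_i/u)\le b\Big\},\qquad
\hat\sigma_\tau^2(r)=\frac{\hat\sigma_M^2(r)}m\sum_i\rho_2\Big(\frac{r_i}{\hat\sigma_M(r)}\Big),$$
with $\hat\sigma_\tau=0$ when $\hat\sigma_M=0$. The estimator of [1] minimizes
$$\hat\sigma_\tau^2(y-Ax)+\lambda J(x),\qquad J(x)=\|x\|^2\ \text{ or }\ J(x)=\|x\|_1. \tag{1}$$

The following routine bound is our benchmark. It is proved in Appendix A.

**Proposition 1.** *Let $b<\alpha<1$, $\epsilon\le\frac12\min\{b,\alpha-b\}$ and $\sigma>0$. Choose $\lambda>0$ such that $\lambda J\le\sigma^2$ on the unit ball. Any estimator that minimizes (1) to within $\sigma^2$ has $R_\alpha\le C\sigma$, where $C$ depends only on $\rho_1,\rho_2,b$ and $\alpha$.*

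Thus the $\tau$ estimator fits at the noise level, whatever the dimension and the singular values.

### C. A continuous estimator

Our estimator first reduces the weight of the most influential rows, and then makes a regularized least absolute deviations fit. For $\epsilon,\sigma>0$, put
$$j_0=\Big\lfloor\frac{\alpha}{11\epsilon}\Big\rfloor,\qquad \nu=\sigma+s_{j_0+1},\qquad \kappa=\frac1{4\epsilon m}.$$
Let $F(t)=\log(t/\nu^2)+\nu^2/t-1$ for $t\ge\nu^2$, and $F(t)=0$ otherwise. The weights are $w_i=\exp(\hat\theta_i/2)$, where
$$\hat\theta=\arg\min_{\theta\in\mathbb R^m}\ \operatorname{tr}F\Big(\frac1m\sum_i \exp(\theta_i)\,a_i^\top a_i\Big)+\kappa\sum_i\big(\exp(\theta_i)-\theta_i\big). \tag{2}$$
The estimate is
$$\hat x^{c}=\arg\min_x\ \frac1m\sum_i w_i|y_i-a_ix|+\sqrt\epsilon\,\nu\,\|x\|^2. \tag{3}$$
We show in Appendix C that both objectives are strictly convex.

This is an estimator of Mallows type. The idea of capping leverage by reweighting a few rows appears in [15], and (2) is a truncated form of the log-determinant potential of Barthe [16]. The truncation makes the weights respond only to singular values above $\nu$.

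## III. Analysis

### A. A few unknowns

We start by counting the measurements that an estimator has to give up. Call $(A,y)$ *$k$-consistent* if some $x$ with $\|x\|\le1$ satisfies all but at most $k$ of the equations $a_ix=y_i$. Without continuity, $k$ measurements have to be given up at most.

**Theorem 1.** *Let $k\ge1$ and $(n+1)k\le m$.*

*(a) For every continuous estimator there is a $k$-consistent pair, with $\|a_i\|\le1$ for all $i$, at which at least $(n+1)k$ residuals have magnitude at least $1/(n+1)$.*

*(b) For every $\delta>0$ there is a continuous estimator that, at every $k$-consistent pair, has at most $(n+1)k$ residuals of magnitude at least $\delta$.*

In particular, when $n+1$ divides $m$, a fraction $1/(n+1)$ of outliers can force a continuous estimator to misfit every measurement.

The proof is in Appendix B. The idea is visible with one unknown and two measurements. For $p_1,p_2\ge0$ with $p_1+p_2=1$, we choose data whose possible residual vectors form the line
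$$p_1r_1+p_2r_2=\max\{p_1,p_2\}.$$
One measurement can always be fitted exactly. However, $r_1=1$ at one end of the parameter interval, $r_2=1$ at the other, and $\max\{r_1,r_2\}\ge1/2$ everywhere. A continuous estimator must pass through a point where both residuals are at least $1/2$. With $n$ unknowns, the interval becomes a simplex, and $n+1$ competing explanations meet at one point.

### B. Many unknowns

When $n$ is large, what matters is the size of the misfit. Our main result expresses it through the singular values.

**Theorem 2.** *Let $0<\alpha<1$, $0<\epsilon\le(1-\alpha)/2$ and $0<\sigma\le s_1$, and let $\epsilon m$ be an integer. Then*
$$\max\big\{\sigma,\ \sqrt\epsilon\,s_{\lfloor\alpha/\epsilon\rfloor+1}\big\}\ \le\ \inf_{\hat x\text{ continuous}}R_\alpha(\hat x)\ \le\ \frac{48}{\alpha}\Big(\sigma+\sqrt\epsilon\,s_{\lfloor\alpha/(11\epsilon)\rfloor+1}\Big).$$
*The second term of the lower bound already holds on noiseless problems. The upper bound is achieved by $\hat x^c$, and it does not require $\epsilon m$ to be an integer.*

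The lower bound is proved in Appendix B and the upper bound in Appendix C. For the lower bound, we place the example of Theorem 1 in the first $\lfloor\alpha/\epsilon\rfloor+1$ singular directions. For the upper bound, the weights prevent the leading directions from concentrating on the outliers, and the remaining directions are too weak to do much harm.

For $s_j=j^{-a}$, $j\le n$, with $a\ge0$ and $n\ge1/\epsilon$, we obtain
$$\inf_{\hat x\text{ continuous}}R_\alpha(\hat x)\asymp\sigma+\epsilon^{a+1/2},$$
with constants depending only on $a$ and $\alpha$. Under the conditions of Proposition 1, the $\tau$ estimator has risk $O(\sigma)$. So it beats every continuous estimator by an unbounded factor as $\sigma/\epsilon^{a+1/2}\to0$. If $\sigma\ge\epsilon^{a+1/2}$, the convex estimator is as good up to a constant. The exponent $a+1/2$ also appears in the upper bound of [14, Proposition 3.3] for operators into $L^2$-based Sobolev spaces. Theorem 2 concerns the class defined by singular values alone.

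The same example limits continuous approximations of (1). Let $\epsilon\le b\le1/2$, let $\epsilon m$ be an integer, and take $J(x)=\|x\|^2$. We show in Appendix B that every continuous estimator meets data for which
$$\inf_x\big[\hat\sigma_\tau^2(y-Ax)+\lambda J(x)\big]\le\lambda,\qquad \hat\sigma^2_\tau(y-A\hat x)\ge\frac{c_0b}{c_1^2}\,\epsilon\,s^2_{\lfloor b/\epsilon\rfloor}. \tag{4}$$
If this singular value bound is positive, the approximation factor grows at least like $1/\lambda$ as $\lambda\to0$.

### C. Restarts and fixed model matrices

There are two natural ways to weaken the continuity requirement. We can keep the best of $Q$ runs, as the algorithms of [1] do, and ask only that each run be continuous. Counting continuous branches in this way goes back to Smale [17]. We can also fix $A$ and ask for continuity in $y$ alone. A noiseless error remains in both cases.

**Theorem 3.** *Let $0<\alpha<1$, $\beta=(1-\alpha)/2$, $0<\epsilon\le\beta$ and $Q\ge1$. Put*
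$$K=\frac{64}{\beta^2\epsilon},\qquad N=\lfloor4QK\rfloor+1,\qquad\delta=\frac{\beta^2}{300}\sqrt{\frac\epsilon Q}.$$
*The following statements hold for all sufficiently large $m$.*

*(a) For any $Q$ continuous estimators there is a problem in $\mathcal P(\epsilon,0,s)$ on which all of them have error at least $\delta s_{N-1}$.*

*(b) There is one matrix $A$, with $\|A\|\le\sqrt m$ and at most $N2^N$ columns, that has the following property. For any $Q$ estimators that are continuous in $y$, there are $x_0$ in the unit ball and $y$, differing from $Ax_0$ in at most $\epsilon m$ entries, for which all of them have error at least $\delta$.*

*(c) Take $Q=1$, the matrix of (b), and $\sigma>0$. Suppose that an arbitrary estimator has error less than $\delta$ on all problems with this matrix that satisfy conditions 2 and 3. Then, for every $\eta\in(0,\sigma]$, two such problems have measurements $y,y'$ that differ by $\eta$ in a single entry, while*
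$$\|\hat x(y)-\hat x(y')\|\ge\frac1{70K^2}.$$

For $Q=1$, the order $\sqrt\epsilon$ in (b) is optimal, by the upper bound of Theorem 2 with $s_j=1$. Part (c) shows that, for this matrix, the instability observed in [4] affects every sufficiently accurate estimator.

The proof is in Appendix D. For (a), we use many overlapping candidate outlier sets, so that $Q$ good fits cannot account for all of them. For (b), we give the residual space a separate constraint for every subset of the candidates. The measurements alone can then decide which candidates remain possible.

### D. Sensitivity curves

The sensitivity curve of an estimator at a sample $\mathcal S$ of $m-1$ measurements is
$$\mathrm{SC}(a_0,y_0;\mathcal S)=m\big[\hat x(\mathcal S\cup\{(a_0,y_0)\})-\hat x(\mathcal S)\big].$$
In [1] it is computed at clean one-dimensional samples, where it is close to a bounded influence function. At contaminated samples, a bound independent of $m$ is incompatible with an accurate fit. No continuity is assumed here.

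**Theorem 4.** *Let $0<\epsilon<1-\alpha$, $N=\lceil1/\epsilon\rceil\le n+1$ and $\varsigma=\min_{j<N}\sqrt j\,s_j>0$. Consider an estimator, defined for samples of sizes $m-1$ and $m$, that does not depend on the order of the measurements. If its risk on $\mathcal P(\epsilon,0,s)$ is at most $\varsigma/(2N)$, then*
$$\|\mathrm{SC}(a_0,y_0;\mathcal S)\|\ge\frac m{4N^2}$$
*for some sample $\mathcal S\cup\{(a_0,y_0)\}$ from this class. All its measurements belong to a set of $N$ points that does not depend on $m$.*

For $s_j=j^{-a}$ with $a\ge1/2$, the threshold $\varsigma/(2N)$ is again of order $\epsilon^{a+1/2}$. The proof, in Appendix E, varies only the frequencies of the $N$ points and applies Sperner's lemma.

## IV. Conclusions

For polynomially decaying singular values, enough unknowns and low noise, the fit of the regularized $\tau$ estimator cannot be combined with continuous dependence on the data. In this setting, a weighted least absolute deviations estimator has the best possible order of risk among continuous estimators.

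These results concern worst-case quantiles of the errors of the fitted values. They do not bound the mean square error of $\hat x$ under a particular random model. Two questions remain open. We do not know whether the dependence on $Q$ in Theorem 3 is sharp. We also do not know whether its fixed matrix can have a number of columns polynomial in $1/\epsilon$.

## Appendix A. The fit of the $\tau$ estimator

We first show that, for every $r$,
$$D_b(r)\le\frac{c_1}{\sqrt{c_0b}}\,\hat\sigma_\tau(r). \tag{5}$$
If $\hat\sigma_M(r)=0$, at most $bm$ entries of $r$ are nonzero, and $D_b(r)=0$. Otherwise $m^{-1}\sum_i\rho_1(r_i/\hat\sigma_M)=b$ by continuity. Then at most $bm$ entries exceed $c_1\hat\sigma_M$ in magnitude, and $\hat\sigma_\tau^2\ge c_0b\,\hat\sigma_M^2$. This proves (5).

*Proof of Proposition 1.* Let $L$ be the Lipschitz constant of $\rho_1$. For $u=2L\sigma/b$,
$$\frac1m\sum_i\rho_1(e_i/u)\le\epsilon+\frac{L\sigma}u\le b.$$
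Hence $\hat\sigma_\tau(e)\le\hat\sigma_M(e)\le2L\sigma/b$. Comparing the values of (1) at $\hat x$ and $x_0$ gives
$$\hat\sigma_\tau^2(y-A\hat x)\le(4L^2/b^2+2)\sigma^2.$$
By (5), $D_b(y-A\hat x)=O(\sigma)$. By Markov's inequality, at most $\epsilon m+(\alpha-b)m/2\le(\alpha-b)m$ entries of $e$ exceed $2\sigma/(\alpha-b)$ in magnitude. The claim follows from $A\hat x-Ax_0=e-(y-A\hat x)$. ∎

## Appendix B. Competing explanations

Let $\Delta=\{p\in\mathbb R^N:p\ge0,\ \sum_lp_l=1\}$, with $N\ge2$. We use the lemma of Knaster, Kuratowski and Mazurkiewicz [18].

**KKM lemma.** *Let $C_1,\dots,C_N\subset\Delta$ be closed. If every $p\in\Delta$ lies in some $C_l$ with $p_l>0$, then $\bigcap_lC_l\neq\emptyset$.*

### A. A family of problems

Write $z=(z_1,\dots,z_N)$ with blocks $z_l\in\mathbb R^d$. We consider affine spaces
$$Z(p)=z^*(p)+\operatorname{range}U(p),\qquad p\in\Delta,$$
where $z^*$ and $U$ are continuous, $U(p)$ has orthonormal columns, and $U(p)^\top z^*(p)=0$. We require two properties:

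- **(F1)** $Z(p)$ contains a unit vector $z^\circ(p)$ with only one nonzero block.
- **(F2)** Every $z\in Z(p)$ satisfies $\sum_{l:p_l>0}\|z_l\|\ge1$.

Given $\Phi\in\mathbb R^{m\times Nd}$, define
$$A(p)=\Phi U(p),\qquad y(p)=\Phi z^*(p),\qquad x_0(p)=-U(p)^\top z^\circ(p). \tag{6}$$
We append zero columns to $U(p)$ if more unknowns are required. Then $\|x_0(p)\|\le1$ and $e=\Phi z^\circ(p)$. The residual of any $x$ is $\Phi z$, where $z=z^*(p)-U(p)x\in Z(p)$.

**Family I.** Take $d=1$ and
$$Z(p)=\{z\in\mathbb R^N:\langle p,z\rangle=\|p\|_\infty\},\qquad z^*(p)=\frac{\|p\|_\infty}{\|p\|^2}\,p.$$
The orthogonal projection onto $p^\perp$ is injective on $\mathbf 1^\perp$, because $p\notin\mathbf 1^\perp$. Projecting a fixed basis of $\mathbf 1^\perp$ and applying Gram–Schmidt gives a continuous $U(p)$ with $N-1$ columns. The coordinate vector at a largest entry of $p$ gives (F1). Property (F2) follows from $\langle p,z\rangle\le\|p\|_\infty\sum_{l:p_l>0}|z_l|$.

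**Lemma 1.** *In Family I, for every continuous choice $z(p)\in Z(p)$ there is $p^*$ with $|z_l(p^*)|\ge1/N$ for all $l$.*

*Proof.* By (F2), the closed sets $C_l=\{p:|z_l(p)|\ge1/N\}$ satisfy the KKM condition. ∎

For $Nk\le m$, let $E\in\mathbb R^{m\times N}$ be the matrix that repeats each coordinate $k$ times and appends $m-Nk$ zeros.

### B. Proof of Theorem 1

For (a), use Family I with $N=n+1$ and $\Phi=E$. The rows of $U(p)$ have norm at most one, and the data are $k$-consistent by (F1). A continuous estimator gives the continuous choice
$$z(p)=z^*(p)-U(p)\,\hat x(A(p),y(p)).$$
At the point $p^*$ of Lemma 1, its residual $Ez(p^*)$ has $Nk$ entries of magnitude at least $1/N$.

For (b), we use the partition of unity argument of Michael [19]. The set $\mathcal C$ of $k$-consistent pairs is closed, because the unit ball is compact. For $\|x\|\le1$, let $V_x$ be the open set of pairs with $|y_i-a_ix|<\delta$ for at least $m-k$ indices. These sets and the complement of $\mathcal C$ cover the data space. Take a locally finite partition of unity subordinate to this cover. Use it to average the points $x$, assigning the point $0$ to the complement of $\mathcal C$. This defines a continuous estimator.

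At a pair in $\mathcal C$, the estimate is a convex combination of points $x$ whose sets $V_x$ contain that pair. By Carathéodory's theorem, $n+1$ of these points suffice. Each has at most $k$ exceptional indices. Outside the union of these index sets, the residual of the estimate has magnitude less than $\delta$. ∎

### C. Proof of the lower bound in Theorem 2 and of (4)

Put $k=\epsilon m$ and $N=\lfloor\alpha/\epsilon\rfloor+2$. Then $N\epsilon\le\alpha+2\epsilon\le1$ and $(N-1)k>\alpha m$. We may assume $s_{N-1}>0$, so that $n\ge N-1$.

Use Family I with $\Phi=s_{N-1}E/\sqrt\epsilon$. The matrix $A(p)/\sqrt m$ has $N-1$ singular values equal to $s_{N-1}$, and the others vanish. So all problems (6) belong to $\mathcal P(\epsilon,0,s)$. By Lemma 1, at some $p^*$ a continuous estimator has $Nk$ residuals of magnitude at least
$$\frac{s_{N-1}}{N\sqrt\epsilon}\ge\sqrt\epsilon\,s_{N-1}.$$
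On $(N-1)k>\alpha m$ of these rows $e_i=0$, so the residual equals $a_i(x_0-\hat x)$. Hence the error is at least $\sqrt\epsilon\,s_{N-1}$.

For the term $\sigma$, let the first column of $A$ be $s_1\mathbf 1$, let the other columns vanish, and take $y=0$. Both sources $\pm(\sigma/s_1,0,\dots,0)^\top$ are admissible. Since $A\hat x$ is a constant vector, the error is at least $\sigma$ for one of them.

For (4), use the same construction with $N=\lfloor b/\epsilon\rfloor+1$, for which $N\epsilon\le b+\epsilon\le1$. The vector $e$ has at most $bm$ nonzero entries, so the value of (1) at $x_0$ is at most $\lambda$. At $p^*$ we have $Nk>bm$ large residuals, so $D_b(y-A\hat x)\ge\sqrt\epsilon\,s_{N-1}$. Now apply (5). ∎

## Appendix C. The risk of the continuous estimator

### A. Convexity and continuity

Let $M(\theta)$ be the matrix inside $F$ in (2), with eigenvalues $\gamma_1\ge\dots\ge\gamma_n\ge0$. The product $\gamma_1\cdots\gamma_r$ is the maximum of $\det(V^\top M(\theta)V)$ over matrices $V$ with $r$ orthonormal columns. By the Cauchy–Binet formula, each determinant is a nonnegative combination of exponentials of linear functions of $\theta$. Hence $\log(\gamma_1\cdots\gamma_r)$ is convex in $\theta$ for $r\le\operatorname{rank}A$. For every real $u$, the function
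$$\sum_l(\log\gamma_l-u)_+=\max_{0\le r\le\operatorname{rank}A}\big[\log(\gamma_1\cdots\gamma_r)-ru\big]$$
is therefore convex. Since
$$F(t)=\int_{\log\nu^2}^\infty(\log t-u)_+\,\nu^2\exp(-u)\,du,$$
the first term of (2) is convex and nonnegative. The second term is strictly convex and coercive.

Thus (2) has a unique minimizer, and so does (3). Both objectives are jointly continuous in the variable and the parameters, and their minimizers stay bounded when the parameters do. By uniqueness, $w$ and then $\hat x^c$ depend continuously on $(A,y)$.

### B. The weights

Let $W=\operatorname{diag}(w)$ and $B=WA/\sqrt m$. Put
$$P=f(BB^\top),\qquad f(t)=tF'(t)=(1-\nu^2/t)_+,\quad f(0)=0.$$
The function $F$ is continuously differentiable. At $\hat\theta$, the derivative of the first term of (2) with respect to $\theta_i$ is $(BF'(B^\top B)B^\top)_{ii}=P_{ii}$. Stationarity gives
$$P_{ii}=\kappa(1-w_i^2). \tag{7}$$
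As $P$ is positive semidefinite, it follows that $w_i\le1$ and $|P_{il}|\le\kappa$ for all $i,l$.

Because $w_i\le1$, the $j$-th singular value of $B$ is at most $s_j$. At most $j_0$ of them exceed $\nu$, so $\operatorname{tr}P\le j_0$. Summing (7) gives $\sum_i(1-w_i^2)\le4\epsilon mj_0\le4\alpha m/11$. Consequently,
$$\#\{i:w_i<1/2\}\le\frac43\cdot\frac{4\alpha m}{11}\le\frac{\alpha m}2. \tag{8}$$
Also, $\sqrt t\,(1-f(t))\le\nu$ for all $t\ge0$, so
$$\|(I-P)B\|\le\nu. \tag{9}$$

### C. Proof of the upper bound in Theorem 2

Write $|v|_1=m^{-1}\sum_i|v_i|$, and let $v_O$ be $v$ with its entries outside $O$ set to zero. Put $h=\hat x^c-x_0$, $v=WAh$ and $\mu=\sqrt\epsilon\,\nu$. We split $v=Pv+(I-P)v$. The Cauchy–Schwarz inequality and (9) give
$$|v_O|_1\le\epsilon\|Pv\|_\infty+\sqrt\epsilon\,\|(I-P)Bh\|\le\epsilon\kappa m|v|_1+\mu\|h\|=\tfrac14|v|_1+\mu\|h\|.$$
As in [14, eq. (21)], the triangle inequality on $O$ and on its complement yields
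$$|We-v|_1-|We|_1\ge|v|_1-2|v_O|_1-2\sigma.$$
By optimality in (3), the left side is at most $\mu(1-\|\hat x^c\|^2)$. Using $\|h\|\le1+\|\hat x^c\|$, we get
$$\tfrac12|v|_1\le2\sigma+\mu\big(3+2\|\hat x^c\|-\|\hat x^c\|^2\big)\le2\sigma+4\mu.$$
At most $\alpha m/2$ entries of $v$ exceed $2|v|_1/\alpha$ in magnitude. Together with (8), this gives
$$D_\alpha(Ah)\le\frac{4|v|_1}\alpha\le\frac{16}\alpha\big(\sigma+2\sqrt\epsilon\,\nu\big)\le\frac{48}\alpha\big(\sigma+\sqrt\epsilon\,s_{j_0+1}\big).\qquad∎$$

## Appendix D. Several estimators and a fixed matrix

### A. A family with constant $U$

The next construction is a linear version of the adversary in online set cover (see [20]).

**Family II.** Index the coordinates of the block $z_l$ by the subsets $I\subset\{1,\dots,N\}$ that contain $l$, so that $d=2^{N-1}$. For nonempty $I$, put
$$\tilde u_I(p)=\Big(\min_{l\in I}p_l-\max_{l\notin I}p_l\Big)_+,$$
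where the maximum over the empty set is zero. This is the length of the set of $t>0$ with $\{l:p_l\ge t\}=I$. Hence $\sum_I\tilde u_I(p)=\|p\|_\infty\ge1/N$, and $u(p)=\tilde u(p)/\|\tilde u(p)\|$ is Lipschitz in $p$. Define
$$Z(p)=\Big\{z:\ \sum_{l\in I}z_{l,I}=u_I(p)\ \text{ for all }I\ne\emptyset\Big\}.$$
These affine spaces are parallel. So $U$ can be taken constant, and $z^*(p)$ is linear in $u(p)$.

If $u_I(p)>0$, then $I$ contains every index at which $p$ is largest, and $p_l>0$ for all $l\in I$. For (F1), choose an index $l$ at which $p$ is largest, set $z_{l,I}=u_I(p)$, and set the other blocks to zero. For (F2), every $z\in Z(p)$ satisfies
$$1=\sum_Iu_I\sum_{l\in I}z_{l,I}=\sum_{l:p_l>0}\ \sum_{I\ni l}u_Iz_{l,I}\le\sum_{l:p_l>0}\|z_l\|.$$

### B. Overlapping outlier sets

For $t>0$, let $\Psi_t(z)=\sum_l\min\{\|z_l\|^2/t^2,\,1\}$.

**Lemma 2.** *Let $\beta,\epsilon,K$ be as in Theorem 3. For any $N,d$ and all sufficiently large $m$, there is $\Phi\in\mathbb R^{m\times Nd}$ such that:*

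1. *$\|\Phi\|\le\sqrt m$.*
2. *If $z$ has one nonzero block, then $\Phi z$ has at most $\epsilon m$ nonzero entries.*
3. *For all $z$ and $t>0$, if at least $\beta m$ entries of $\Phi z$ have magnitude at most $t/\sqrt\epsilon$, then $\Psi_t(z)<K$.*

*Proof.* Draw independent rows distributed as $\phi=\epsilon^{-1/2}(\xi_1g_1,\dots,\xi_Ng_N)$. Here the $g_l$ are standard Gaussian row vectors in $\mathbb R^d$, the $\xi_l$ are Bernoulli with mean $\epsilon/2$, and all are independent. Since $\mathbb E\,\phi^\top\phi=I/2$, properties 1 and 2 hold with probability tending to one by the law of large numbers.

Suppose $\Psi_t(z)\ge K$, and put $V=\sum_l\xi_l\min\{\|z_l\|^2/t^2,1\}$. Its mean $\bar V$ is at least $32/\beta^2$, and its variance is at most $\bar V$. Chebyshev's inequality gives $\Pr(V<\bar V/2)\le4/\bar V$. Given $\xi$, the variable $\phi z$ is centered Gaussian with variance at least $t^2V/\epsilon$. Therefore
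$$\Pr\big(|\phi z|\le t/\sqrt\epsilon\big)\le\frac4{\bar V}+\sqrt{\frac2{\bar V}}\le\frac\beta2.$$
Slabs in $\mathbb R^{Nd}$ form a class of finite VC dimension, so their empirical frequencies converge uniformly to their probabilities [21]. Hence property 3 also holds with probability tending to one. ∎

### C. Proof of Theorem 3

Take $\Phi$ from Lemma 2 and $t=1/(2\sqrt{NK})$. Since $N\le5QK$,
$$\frac t{\sqrt\epsilon}=\frac\beta{16\sqrt N}\ge\delta.$$

We first record a consequence of a good fit, valid for both families. Suppose that $x$ satisfies $D_\alpha(A(p)(x-x_0(p)))<\delta$, and let $z=z^*(p)-U(p)x$. Then $\Phi z=e-A(p)(x-x_0(p))$ has at least $(1-\alpha-\epsilon)m\ge\beta m$ entries of magnitude at most $t/\sqrt\epsilon$. So $\Psi_t(z)<K$. By Cauchy–Schwarz, the blocks of norm at most $t$ have norms summing to at most $t\sqrt{NK}=1/2$. With (F2), we conclude that
$$\Psi_t(z)<K,\qquad\text{and}\qquad\|z_l\|>t\ \text{ for some }l\text{ with }p_l>0. \tag{10}$$

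*Part (b).* Use Family II, so that $A=\Phi U$ is fixed. The $Q$ estimators give continuous maps $z^q(p)\in Z(p)$. Suppose that for every $p$ some estimator $q(p)$ has error less than $\delta$. Let $C_l$ be the closure of $\{p:\|z_l^{q(p)}(p)\|>t\}$. By (10) and the KKM lemma, some $p^*$ lies in every $C_l$.

For each $l$, take a sequence in the set defining $C_l$ that converges to $p^*$. Pass to a subsequence on which $q(p)$ has a constant value $q_l$. By continuity,
$$\|z_l^{q_l}(p^*)\|\ge t,\qquad\Psi_t(z^{q_l}(p^*))\le K.$$
A given $q$ can therefore equal $q_l$ for at most $K$ indices $l$. This gives $N\le QK$, a contradiction.

*Part (a).* We may assume $s_{N-1}>0$. Use Family I, and multiply $A(p)$ and $y(p)$ by $s_{N-1}$. The matrices have rank at most $N-1$ and norm at most $s_{N-1}\sqrt m$, so the problems belong to $\mathcal P(\epsilon,0,s)$. All errors are multiplied by $s_{N-1}$, and the argument of (b) applies.

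*Part (c).* Use Family II. For $\omega\in\mathbb R^m$, let $[y]$ round each $y_i$ to a nearest point of $\omega_i+\eta\mathbb Z$. The map $y(p)$ is Lipschitz on a simplex of dimension $N-1$, so its projection onto any $N$ coordinates has an image of measure zero. Hence, for almost every $\omega$, each $y(p)$ has at most $N-1$ coordinates at midpoints of the grid. Fix such an $\omega$.

The data $[y(p)]$ are admissible for the source $x_0(p)$. So $z(p)=z^*(p)-U\hat x([y(p)])$ satisfies (10). The KKM lemma gives a point $p^*$ in the closure of $\{p:\|z_l(p)\|>t\}$ for every $l$. Since $\Psi_t(z(p^*))<K<N/4$, some block has $\|z_l(p^*)\|<t/2$. As $z^*$ is continuous and $U$ is an isometry, there are points $p$ arbitrarily close to $p^*$ with
$$\|\hat x([y(p)])-\hat x([y(p^*)])\|\ge t/3.$$
For $p$ close enough, the two rounded vectors differ in at most $N-1$ entries, each by $\eta$. Change these entries one at a time. Every intermediate vector is within $\eta/2$ of $y(p^*)$ in each entry, so it is admissible for $x_0(p^*)$. One of the changes moves the estimate by at least $t/(3N)\ge1/(70K^2)$. ∎

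## Appendix E. The sensitivity curve

*Proof of Theorem 4.* Let $U\in\mathbb R^{N\times n}$ consist of an orthonormal basis of $\mathbf 1^\perp$ followed by zero columns, and let $U_l$ be its rows. A measurement of *type $l$* is the pair $(\varsigma U_l,\varsigma/N)$. Its residual at $x$ is $\varsigma z_l$, where $z=\mathbf 1/N-Ux$. Note that $\sum_lz_l=1$.

Consider a sample with $m_l$ measurements of type $l$, where $\sum_lm_l=m$. The matrix $A/\sqrt m$ has rank less than $N$ and Frobenius norm at most $\varsigma$. So its $j$-th singular value is at most $\varsigma/\sqrt j\le s_j$ for $j<N$. If $l$ is a rarest type, the source $x_0=-U_l^\top$ lies in the unit ball and fits all other types exactly. Since $m_l\le m/N\le\epsilon m$, the problem belongs to $\mathcal P(\epsilon,0,s)$.

Because $\alpha+\epsilon<1$, the risk assumption provides a measurement that is not an outlier and is fitted to within $\varsigma/(2N)$. Label the vector of counts with its type $l$. Then $m_l>0$, and the estimate has $|z_l|\le1/(2N)$.

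Triangulate the simplex of counts by Kuhn's triangulation in the partial sums $m_1+\dots+m_l$. The $N$ vertices of each cell can be ordered so that consecutive samples differ in the type of one measurement. By Sperner's lemma, some cell carries all $N$ labels. At its first vertex, $z_l\ge1/N$ for some $l$. At the vertex labelled $l$, we have $z_l\le1/(2N)$. The two estimates are thus at distance at least $1/(2N)$, and two consecutive vertices have estimates at distance at least $1/(2N^2)$.

These two samples share a sample $\mathcal S$ of size $m-1$. By the triangle inequality, one of their estimates is at distance at least $1/(4N^2)$ from $\hat x(\mathcal S)$. Multiplying by $m$ proves the claim. ∎
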